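# How Many Coordinate Updates Does a Reinforced Angle-based Multicategory SVM Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reinforced Angle-based Multicategory Support Vector Machine (RAMSVM) has a dual with box constraints only, and is trained by exact updates of one dual variable at a time. We study how many updates, starting from zero, are needed to reach a given relative accuracy in the dual. We prove a lower bound that holds on every data set and for every order of updating. The greedy order attains it, up to a change in the tolerance and constants free of the sample size and the number of classes $k$. We then evaluate the bound for large samples, with a fixed rich kernel, a fixed cost parameter, and a Fisher consistent weight $\gamma\le 1/2$. If some class always has conditional probability at least $1-\gamma$, the best number of updates per observation is bounded independently of $k$. If this fails by enough relative to the tolerance, every order needs on the order of $k^2$ updates per observation. In the same limit, updating the variables of one observation jointly needs a number of passes bounded independently of $k$.

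**Keywords:** Coordinate Descent Algorithm; Dominating Class; Dual Problem; Iteration Complexity; Multicategory Classification

## 1 Introduction

Multicategory Support Vector Machines (MSVMs) are usually trained through their duals. In the MSVMs of Lee *et al.* (2004) and Liu and Yuan (2011), the $k$ classification functions must sum to zero, and the duals carry equality constraints. Zhang *et al.* (2016) proposed the RAMSVM, which uses the simplex coding of Zhang and Liu (2014) and penalizes the intercepts. Its dual has box constraints only, so coordinate descent applies. Its loss mixes two hinge losses with a weight $\gamma$, and for $k>2$ it is Fisher consistent exactly when $\gamma\le1/2$. Those authors recommend $\gamma=1/2$ for its accuracy. They also report that the extra dual variable per observation, present when $\gamma>0$, has little effect on speed.

Dual coordinate descent for SVMs (Hsieh *et al.*, 2008) has a large literature. Shalev-Shwartz and Zhang (2013) bounded the duality gap under random updating. Wang and Lin (2014) and Ma *et al.* (2016) proved linear rates whose constants come from error bounds. Karimireddy *et al.* (2019) analyzed greedy updating with box constraints, and Hough and Vavasis (2025) gave data-dependent bounds for binary SVMs. These are upper bounds. Lower bounds, such as that of Sun and Ye (2021) for cyclic updating, use specially constructed instances. To our knowledge, no existing result determines the cost of a given data set under the best order of updating, or relates that cost to the class probabilities.

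In this paper we ask whether the simplex coding removes the computational cost of the sum-to-zero constraint, and whether $\gamma$ matters for that cost. We make three contributions.

First, for any data set we characterize the best number of updates by the smallest $\ell_1$ norm of a nearly optimal dual point. The upper and lower bounds match up to constants and a change of tolerance.

Second, for large samples with a rich kernel and $\gamma\le1/2$, we show that this norm is governed by
$$H_\gamma=E\big[1-\gamma-\max_jP_j(X)\big]_+,$$
where the $P_j$ are the conditional class probabilities. Depending on $H_\gamma$, the best number of updates per observation is bounded in $k$ or grows like $k^2$. The choice $\gamma=0$ is in the slow regime whenever the Bayes error is positive and the tolerance is at most $1/2$. The choice $\gamma=1/2$ minimizes $H_\gamma$ over the consistent range. It is in the fast regime whenever there is a dominating class, which is the familiar condition for consistency of the one-versus-rest SVM (Lee *et al.*, 2004).

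Third, in the same limit we show that an explicit joint update of one observation's variables removes the dependence of the number of passes on $k$.

Section 2 sets up the problem. Section 3 treats an arbitrary data set. Section 4 gives the large-sample results and the joint update. Section 5 discusses limitations. The proofs are in the appendix.

## 2 Methodology

Let $(x_1,y_1),\dots,(x_n,y_n)$ be the data, with $y_i\in\{1,\dots,k\}$. The simplex vectors $W_1,\dots,W_k\in\mathbb R^{k-1}$ have unit length and pairwise inner products $-1/(k-1)$. With $q=k/(k-1)$, any numbers $d_1,\dots,d_k$ with mean $\bar d$ satisfy
$$\Big\|\sum_jd_jW_j\Big\|^2=q\sum_j(d_j-\bar d)^2. \tag{1}$$

Let $K$ be the kernel, including the constant 1 that accounts for the penalized intercept, and let $\mathcal H$ be its Hilbert space. Write $K_{ii}=K(x_i,x_i)$, and let $0<\kappa_0\le K_{ii}\le\kappa_1$. Define
$$(A_{ij},\,b_{ij},\,s_{ij})=\begin{cases}(\gamma,\ 1,\ 1),& j=y_i,\\ (1-\gamma,\ 1/(k-1),\ -1),& j\ne y_i.\end{cases}$$

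The RAMSVM has classification function $f$ and penalty parameter $\lambda$. We put $g=f/(k-1)$ and $C=1/\{n(k-1)\lambda\}$, and divide its objective by $k-1$. This gives
$$F(g)=\frac1n\sum_{i,j}A_{ij}[r_{ij}(g)]_++\frac{\|g\|^2}{2nC},\qquad r_{ij}(g)=b_{ij}-s_{ij}\langle g(x_i),W_j\rangle,$$
for $g\in\mathcal H^{k-1}$. On this scale $F(0)=1$, and for $\gamma\le 1/2$ the population target is the unit vector $W_j$ of the most probable class, whatever $k$ is. We therefore use the cost parameter $C$ when comparing different $k$.

The dual problem maximizes, over $0\le\alpha_{ij}\le A_{ij}$,
$$D(\alpha)=\min_g\Big\{\frac1n\sum_{i,j}\alpha_{ij}r_{ij}(g)+\frac{\|g\|^2}{2nC}\Big\}=\frac1n\sum_{i,j}b_{ij}\alpha_{ij}-\frac{\|g_\alpha\|^2}{2nC}. \tag{2}$$
The minimum is attained at $g_\alpha=C\sum_{i,j}s_{ij}\alpha_{ij}K(x_i,\cdot)W_j$. Up to the factor $-n(k-1)$, this is problem (8) or (12) of Zhang *et al.* (2016), with the same variables. We write $D^*=\max D=\min F$, so that $0<D^*\le1$.

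An *update* maximizes $D$ over one variable $\alpha_{ij}$. With $r_{ij}=r_{ij}(g_\alpha)$, it adds $r_{ij}/(CK_{ii})$ to $\alpha_{ij}$ and truncates the result to $[0,A_{ij}]$. The iterates start at $\alpha^0=0$, and a *pass* means $nk$ updates.

An *order* is any rule for choosing the next variable. It may be random or adaptive, and may even use the solution. We single out two orders.

- The *uniform* order draws $(i,j)$ uniformly and independently at each step.
- The *greedy*, or Gauss–Southwell, order takes the largest $|r_{ij}|$ among the variables that an update would change.

For $0<\varepsilon<1$, let
$$T_\varepsilon=\min\{t:D(\alpha^t)\ge(1-\varepsilon)D^*\},\qquad T^{\rm stop}_\varepsilon=\min\{t:D(\alpha^t)\ge(1-\varepsilon)F(g_{\alpha^t})\}.$$
The second is the stopping rule of Zhang *et al.* (2016), who take $\varepsilon=0.02$. Clearly $T_\varepsilon^{\rm stop}\ge T_\varepsilon$. Expectations of these times are over the order only.

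The central quantity is the *dual mass*
$$M_\varepsilon=\min\big\{\|\alpha\|_1/n:\ \alpha\text{ feasible},\ D(\alpha)\ge(1-\varepsilon)D^*\big\}.$$
Its connection with the sum-to-zero constraint is as follows. By (1), subtracting a common number from $s_{i1}\alpha_{i1},\dots,s_{ik}\alpha_{ik}$ leaves $g_\alpha$ unchanged. This number plays the role of the Lagrange multiplier of the constraint at $x_i$. The angle-based dual stores it in $k$ copies, so a multiplier of constant size contributes mass of order $k$.

## 3 Complexity on a Given Data Set

In this section the data, the kernel and $\gamma\in[0,1]$ are arbitrary. We begin with the lower bound.

**Theorem 1.** *For every order,*
$$T_\varepsilon\ \ge\ n\max\Big\{M_\varepsilon,\ \frac{C\kappa_0M_\varepsilon^2}{2D^*}\Big\}.$$

The reason is that an exact step of length $d$ uses up an amount proportional to $d^2$ of the available increase $D^*$. A large mass must therefore be built from many short steps. The argument is elementary, and is related to the $\ell_1$ lower bounds for AdaBoost of Mukherjee *et al.* (2013). The next theorem shows that it loses little on any data set.

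**Theorem 2.** *Let $0\le\varepsilon'<\varepsilon$ and $\eta=\varepsilon-\varepsilon'$. Let $u$ be the smallest positive number among $\gamma$ and $1-\gamma$.*

*(a) For the greedy order,*
$$T_\varepsilon\le1+\frac{nM_{\varepsilon'}}{u\eta^2}+\frac{2nC\kappa_1M_{\varepsilon'}^2}{\eta^5D^*}.$$

*(b) For the uniform order,*
$$ET_\varepsilon\le\frac{nk}{\eta}\Big(1+\frac{C\kappa_1M_{\varepsilon'}}{2D^*}\Big),\qquad ET^{\rm stop}_\varepsilon\le\frac{2nk}{\varepsilon}+\frac{2nk^2C\kappa_1}{\varepsilon^2D^*}.$$

Taking $\varepsilon'=\varepsilon/2$, the greedy order reaches tolerance $\varepsilon$ within a constant multiple of the updates that any order needs for tolerance $\varepsilon/2$. The constant depends only on $\varepsilon$, $u$ and $\kappa_1/\kappa_0$.

The proof of (a) combines the matching pursuit invariant of DeVore and Temlyakov (1996) with a count of truncated steps like that of Karimireddy *et al.* (2019). Part (b) uses the known arguments of Nesterov (2012), Lu and Xiao (2015), and Shalev-Shwartz and Zhang (2013). We include it in the form needed below.

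When the optimal objective value exceeds $\gamma$ by enough, the cost of meeting the stopping rule is determined as well.

**Corollary 1.** *Suppose that $(1-\varepsilon)D^*\ge\gamma+\delta$ for some $\delta>0$. Then every order satisfies*
$$T_\varepsilon^{\rm stop}\ge n\max\{(k-1)\delta,\ C\kappa_0(k-1)^2\delta^2/2\}.$$
*Hence the best order and, in expectation, the uniform order both stop after $\Theta(1+Ck)$ passes. The constants depend only on $\varepsilon,\delta,\kappa_0,\kappa_1$.*

On all such data sets, no cyclic scheme or selection heuristic can improve on uniform sampling by more than a constant factor.

## 4 The Role of the Class Probabilities

### 4.1 Kernel Learning with Large Samples

Let $P_j(x)=\Pr(Y=j\mid X=x)$ and $P_{\max}=\max_jP_j$. Write
$$B=E\{1-P_{\max}(X)\},\qquad H_\gamma=E[1-\gamma-P_{\max}(X)]_+ .$$
Here $B$ is the Bayes error, and $H_\gamma\le H_0=B$.

**Assumption A.** The observations are independent copies of $(X,Y)$, with $X\in\mathbb R^p$ and $B>0$. The kernel is continuous, $\kappa_0\le K(x,x)\le\kappa_1$, and $\mathcal H$ is dense in $L^1$ of the law of $X$. The distribution, the kernel, $k$, $C$, $\varepsilon$ and $\gamma\in[0,1/2]$ are fixed as $n\to\infty$.

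The Gaussian kernel meets the kernel conditions for every law of $X$ (Steinwart and Christmann, 2008, Theorem 4.63).

**Theorem 3.** *Under Assumption A, $D^*\to qB$ in probability, and*
$$\max\{(1-\varepsilon)B,\ k(H_\gamma-\varepsilon B)\}-o_P(1)\ \le\ M_\varepsilon\ \le\ 2B+k[H_\gamma-\varepsilon B]_++o_P(1).$$

Thus the mass grows with $k$ exactly when $H_\gamma>\varepsilon B$. Combining this with Section 3 gives our main conclusion.

**Corollary 2.** *Under Assumption A, the following hold with probability tending to one. The constants depend only on $\varepsilon,\gamma,\kappa_0,\kappa_1$.*

*(a) If $H_\gamma\ge2\varepsilon B$, then for both the best order and the greedy order,*
$$T_\varepsilon=\Theta\big(nkH_\gamma+nCk^2H_\gamma^2/B\big).$$

*(b) If $H_\gamma\le\varepsilon B/2$, then for both the best order and the greedy order,*
$$T_\varepsilon=\Theta\big(n(1+C)B\big).$$
*The uniform order needs $O(1+C)$ passes in expectation.*

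We give two examples with $\varepsilon=0.02$ and $C$ fixed.

Suppose first that $P_{\max}\equiv0.6$. The weights $\gamma=0$ and $\gamma=1/2$ have the same population target, but $H_0=0.4$ and $H_{1/2}=0$. The extra dual variable then reduces the best number of updates by a factor of order $k^2$. Under the uniform order it saves a factor of order at least $k$.

Suppose instead that three classes are equally likely at each $x$, and the others have probability zero there. Then $B=2/3$ and $H_\gamma\ge1/6$ for all $\gamma\le1/2$. Every Fisher consistent RAMSVM needs on the order of $nk^2$ updates, although only three classes compete at any point.

### 4.2 The Fitted Function

One might hope that only the dual value is slow, while $g_{\alpha^t}$ is accurate early. For the uniform order, the next result rules this out at a replicated design point. It does not use Assumption A.

**Proposition 1.** *Let $\sigma$ be the smallest eigenvalue of the Gram matrix of the distinct predictor values. Suppose that a fraction $\pi$ of the observations have $x_i=z$, that every label has relative frequency at most $1-\gamma-\delta$ among them, with $\delta>0$, and that $nC\sigma\pi^2\delta^2\ge32$. Put $T_0=C\kappa_0nk^2\pi^2\delta^2/32$. Under the uniform order, for any $\theta>0$,*
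$$E\,\#\Big\{t\le T_0:\ \max_j\langle g_{\alpha^t}(z),W_j\rangle\ge\theta\Big\}\le\frac{4nk}{\theta\pi\delta}\max\Big\{1,\frac{C\kappa_1}{\theta}\Big\}.$$

With the other constants fixed, these iterates form a fraction $O(1/k)$ of the first $T_0$. The loss of an observation is at least $1-\langle g(x),W_y\rangle$, as one sees by dropping the positive parts. At all remaining iterates, every observation at $z$ therefore has loss above $1-\theta$, nearly that of the zero function. This concerns the loss, and does not assert that the predicted label is wrong.

### 4.3 Comparison with Block Updates

Since the multiplier is stored in $k$ variables, it is natural to move them together. A *block update* maximizes $D$ over $\alpha_{i1},\dots,\alpha_{ik}$. Such updates are established for other MSVMs; see Glasmachers and Doğan (2014) and the exact Weston–Watkins solver of Wang and Scott (2021).

For the RAMSVM, let $d_j$ be the change in $s_{ij}\alpha_{ij}$. By (1), the increase in $nD$ equals
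$$\max_{m\in\mathbb R}\ \sum_j\Big\{s_{ij}r_{ij}d_j-\frac{qCK_{ii}}2(d_j-m)^2\Big\}.$$
For fixed $m$, the best $d_j(m)$ is $m+s_{ij}r_{ij}/(qCK_{ii})$, truncated to its allowed interval. The optimal $m$ is a root of $km-\sum_jd_j(m)$. This function is continuous, nondecreasing and piecewise linear, with at most $2k$ breakpoints.

Sorting the breakpoints solves the block in $O(k\log k)$ operations, once the residuals are known. A pass of $n$ block updates thus costs the same as a scalar pass, up to a logarithmic factor.

**Theorem 4.** *Under Assumption A, draw the observation for each block update uniformly and independently, starting from zero. The expected number of passes needed to reach $D\ge(1-\varepsilon)D^*$ is at most*
$$(1+C\kappa_1)/\varepsilon+o_P(1).$$

This bound involves neither $k$ nor the class probabilities. In the setting of Corollary 2(a), every scalar order needs at least a constant multiple of $CkH_\gamma^2/B$ passes to reach the same dual accuracy on the same problem.

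## 5 Discussion

The simplex coding removes the sum-to-zero constraint from the formulation, but scalar coordinate descent still pays for its multiplier. In the large-sample limit, the reinforcing variable allows the multiplier to be zero wherever some class has probability at least $1-\gamma$. This gives a computational reason for choosing $\gamma=1/2$. When dominating classes are lacking, no consistent weight avoids the cost, while block updates do.

The results have limitations.

- The lower bounds concern sequential exact updates started from zero. They do not cover momentum, warm starts, or parallel updates with stale values.
- Corollary 2(b) and Theorem 4 bound the time to reach dual accuracy. We have not shown that the primal–dual stopping rule is met equally soon.
- We count updates, so the cost of finding the greedy variable is excluded.
- The sample size at which the limits take effect may depend on $k$.
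- We have not optimized the dependence on $\varepsilon$, and we report no timings.

## Appendix

Changing $\alpha_{ij}$ by $d$ increases $D$ by
$$\frac1n\Big(r_{ij}d-\frac{CK_{ii}}2d^2\Big). \tag{A.1}$$
An update has $r_{ij}d\ge0$ and $|d|\le|r_{ij}|/(CK_{ii})$. Its gain $G$ therefore satisfies
$$G\ \ge\ \frac{|r_{ij}d|}{2n}\ \ge\ \frac{C\kappa_0d^2}{2n}. \tag{A.2}$$

We also use a standard consequence of optional stopping. If a nonnegative process $\Psi_t$ has conditional expected decrease at least $a>0$ at each step before a stopping time $T$, then $ET\le\Psi_0/a$.

### Proof of Theorem 1

Let $d_0,\dots,d_{t-1}$ be the first $t$ steps. By the Cauchy–Schwarz inequality and (A.2),
$$\|\alpha^t\|_1^2\le t\sum_{l<t}d_l^2\le\frac{2ntD^*}{C\kappa_0}. \tag{A.3}$$
Also $\|\alpha^t\|_1\le t$, because at most $t$ variables are nonzero and each is at most 1. If $D(\alpha^t)\ge(1-\varepsilon)D^*$, then $\|\alpha^t\|_1\ge nM_\varepsilon$. Both bounds follow. ∎

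### Proof of Theorem 2(a)

Let $\beta$ attain $M=M_{\varepsilon'}$. Fix $t$ with $D(\alpha^t)<(1-\varepsilon)D^*$. For $l\le t$, put
$$\Delta_l=D(\beta)-D(\alpha^l),\qquad L_l=nM+\sum_{h<l}|d_h|.$$
Then $\eta D^*<\Delta_l\le D^*$ and $\|\beta-\alpha^l\|_1\le L_l$.

By concavity, $\Delta_l\le n^{-1}\sum_{i,j}r_{ij}(\beta_{ij}-\alpha^l_{ij})$. A term of this sum can be positive only if an update would change that variable. The residual $r^{(l)}$ chosen by the greedy order therefore satisfies
$$|r^{(l)}|\ge n\Delta_l/L_l. \tag{A.4}$$

For $l<t$, let $w=|d_l|/L_l$. By (A.2) and (A.4), $0<\Delta_{l+1}\le\Delta_l(1-w/2)$, while $L_{l+1}=L_l(1+w)$. Since $(1-w/2)^2(1+w)\le e^{-w}e^{w}=1$, the product $\Delta_l^2L_l$ is nonincreasing. Hence $L_t\le nM/\eta^2$, and (A.4) gives $|r^{(l)}|\ge\eta^3D^*/M$.

Call a step *free* if it is not truncated. A free step has length at least $\eta^3D^*/(C\kappa_1M)$. The total length of the first $t$ steps is at most $L_t$, so the number of free steps among them is at most
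$$N_0=nC\kappa_1M^2/(\eta^5D^*).$$

Every other step is nonzero and ends at an endpoint of its interval. There are two cases.

- The step starts in the interior. The preceding update of that variable was then free, so there are at most $N_0$ such steps.
- The step starts at the opposite endpoint. Its length is then at least $u$, so there are at most $nM/(u\eta^2)$ such steps.

Thus $t\le2N_0+nM/(u\eta^2)$, which proves (a). ∎

### Proof of Theorem 2(b)

The following lemma is the argument of Nesterov (2012) and Lu and Xiao (2015), with an arbitrary comparison point.

**Lemma 1.** *Partition the variables into $N$ blocks $I$, and let $Q_I$ be the diagonal blocks of the negative Hessian of $D$. At each step, maximize $D$ over a uniformly chosen block. If $\beta$ is feasible and $D(\beta)\ge(1-\varepsilon+\eta)D^*$ with $\eta>0$, then*
$$ET_\varepsilon\le\frac N\eta\Big(1+\frac1{2D^*}\sum_I\beta_I^TQ_I\beta_I\Big).$$

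*Proof.* Let $\Phi(\alpha)=\frac12\sum_I(\alpha_I-\beta_I)^TQ_I(\alpha_I-\beta_I)$. Let $d$ be the step in block $I$, and let $\nabla_I$ be the corresponding part of the gradient of $D$. The gain is $G_I=\nabla_I^Td-d^TQ_Id/2$.

Optimality of $d$ gives $(\nabla_I-Q_Id)^T(\alpha_I+d-\beta_I)\ge0$. The change in $\Phi$ is therefore
$$d^TQ_I(\alpha_I+d-\beta_I)-\tfrac12d^TQ_Id\ \le\ \nabla_I^T(\alpha_I-\beta_I)+G_I.$$
Average over $I$ and use concavity. The nonnegative quantity $\Phi+D^*-D$ has expected decrease at least $\{D(\beta)-D(\alpha)\}/N$. Before $T_\varepsilon$, this is at least $\eta D^*/N$. ∎

For the first bound in (b), take $N=nk$ and let $\beta$ attain $M_{\varepsilon'}$. Here $Q_I=CK_{ii}/n$ and $\beta_{ij}^2\le\beta_{ij}$. The sum in Lemma 1 is thus at most $C\kappa_1M_{\varepsilon'}$.

For the second bound, let $\rho_{ij}=A_{ij}-\alpha_{ij}$ if $r_{ij}>0$, and $\rho_{ij}=\alpha_{ij}$ otherwise. By (2), the duality gap is
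$$\Gamma=F(g_\alpha)-D(\alpha)=\frac1n\sum_{i,j}|r_{ij}|\rho_{ij}.$$
For $\nu\in[0,1]$, compare each update with a step of length $\nu\rho_{ij}$ in the direction of $r_{ij}$. By (A.1), the expected gain is at least
$$\frac{\nu\Gamma}{nk}-\frac{\nu^2C\kappa_1}{2n}.$$
Choosing $\nu=\min\{1,\Gamma/(kC\kappa_1)\}$ makes this at least
$$\min\Big\{\frac{\Gamma}{2nk},\ \frac{\Gamma^2}{2nk^2C\kappa_1}\Big\}.$$
Before $T_\varepsilon^{\rm stop}$ we have $\Gamma>\varepsilon F(g_\alpha)\ge\varepsilon D^*$. Optional stopping applied to $D^*-D$ completes the proof. ∎

### Proof of Corollary 1

Since $\alpha_{iy_i}\le\gamma$, formula (2) gives $D(\alpha)\le\gamma+\|\alpha\|_1/\{n(k-1)\}$. Hence $M_\varepsilon\ge(k-1)\delta$. Now apply Theorems 1 and 2(b), using $\delta\le D^*\le1$. ∎

### Proof of Theorem 3

We first show that sampling noise can be cancelled by a small reweighting.

**Lemma 2.** *Let $\xi_1,\xi_2,\dots$ be independent, identically distributed, mean-zero elements of a separable Hilbert space, with $\|\xi_i\|\le c$. There are data-dependent weights $w_i\in[0,1]$ such that*
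$$\max_{i\le n}|1-w_i|=o_P(1),\qquad \Big\|\sum_{i\le n}w_i\xi_i\Big\|^2=o_P(n).$$

*Proof.* Let $S=\sum_i\xi_i$, $\Sigma=E\,\xi_1\otimes\xi_1$ and $\hat\Sigma=n^{-1}\sum_i\xi_i\otimes\xi_i$. Second moments give $\|S\|=O_P(n^{1/2})$ and, in Hilbert–Schmidt norm, $\|\hat\Sigma-\Sigma\|=O_P(n^{-1/2})$.

Put $h=n^{-1/4}$ and $v=(\Sigma+h)^{-1}S/n$, so that $\|v\|=O_P(n^{-1/4})$. On the event $c\|v\|\le1$, whose probability tends to one, set
$$w_i=\frac{1-\langle v,\xi_i\rangle}{1+c\|v\|}.$$
Off this event, set $w_i=0$. The weights lie in $[0,1]$ and tend to 1 uniformly. Moreover,
$$\sum_i(1-\langle v,\xi_i\rangle)\xi_i=h(\Sigma+h)^{-1}S+(\Sigma-\hat\Sigma)(\Sigma+h)^{-1}S.$$
The second term has norm $O_P(n^{1/4})$. The first has expected squared norm $n\sum_l\sigma_lh^2/(\sigma_l+h)^2$, where the $\sigma_l$ are the eigenvalues of $\Sigma$. Since $\sum_l\sigma_l\le c^2$, this is $o(n)$ by dominated convergence. ∎

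*Step 1: a dual point.* Fix $\nu\in[0,1]$. Suppressing the argument $x$, define
$$\mu=[1-\gamma-P_{\max}]_+,\qquad a_j=\min\{\gamma P_j,\ (1-\gamma)(1-P_j)\},\qquad c_j=a_j+\nu\mu .$$

We claim that $c_j\le(1-\gamma)(1-P_j)$. This is clear if $\mu=0$. If $\mu>0$, then $a_j=\gamma P_j$ and $\mu\le1-\gamma-P_j$, which gives the claim.

We also have
$$\sum_ja_j+\mu=1-P_{\max}. \tag{A.5}$$
Indeed, if $P_{\max}\le1-\gamma$, then $\sum_ja_j=\gamma$. If $P_{\max}>1-\gamma$, then all other probabilities are below $\gamma\le1-\gamma$. In that case $\sum_ja_j=(1-\gamma)(1-P_{\max})+\gamma(1-P_{\max})$ and $\mu=0$.

Evaluating these functions at $x_i$, set
$$\alpha^\circ_{ij}=\begin{cases}a_j/P_j,&j=y_i,\\ c_j/(1-P_j),&j\ne y_i,\end{cases}\qquad Z_i=\sum_js_{ij}\alpha_{ij}^\circ W_j,$$
with $0/0=0$. This point is feasible. We have $E(s_{ij}\alpha^\circ_{ij}\mid x_i)=a_j-c_j=-\nu\mu$ for every $j$, so $E(Z_i\mid x_i)=0$. By (A.5),
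$$E\sum_jb_{ij}\alpha^\circ_{ij}=q(B-H_\gamma+\nu H_\gamma),\qquad E\sum_j\alpha^\circ_{ij}=2(B-H_\gamma)+k\nu H_\gamma .$$

Apply Lemma 2 to $\xi_i=K(x_i,\cdot)Z_i$. The space $\mathcal H$ is separable because $K$ is continuous. Put $\beta_{ij}=w_i\alpha^\circ_{ij}$. The quadratic term of $D(\beta)$ is $C\|\sum_iw_i\xi_i\|^2/(2n)=o_P(1)$. The law of large numbers then gives
$$D(\beta)\to q(B-H_\gamma+\nu H_\gamma),\qquad \|\beta\|_1/n\to2(B-H_\gamma)+k\nu H_\gamma \tag{A.6}$$
in probability.

*Step 2: upper bounds on $D$.* Let $g^\circ$ be any bounded measurable function with values in $\mathbb R^{k-1}$. Given $\zeta>0$, choose $g\in\mathcal H^{k-1}$ with $E\|g(X)-g^\circ(X)\|<\zeta/k$, and insert it in (2).

Its penalty tends to zero. Replacing $g$ by $g^\circ$ changes the linear term by at most $kn^{-1}\sum_i\|g(x_i)-g^\circ(x_i)\|\le\zeta+o_P(1)$. As $\zeta$ is arbitrary,
$$D(\alpha)\le\frac1n\sum_{i,j}\alpha_{ij}r_{ij}(g^\circ)+o_P(1) \tag{A.7}$$
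uniformly over feasible $\alpha$.

Let $y^*(x)$ be the most probable class, with ties broken by index. If $g^\circ(x_i)=W_{y^*(x_i)}$, a direct calculation gives
$$\sum_j\alpha_{ij}r_{ij}(g^\circ)\le q\,I\{y_i\ne y^*(x_i)\}.$$
Taking $g^\circ=W_{y^*}$ everywhere yields $D^*\le qB+o_P(1)$. Together with (A.6) at $\nu=1$, this proves $D^*\to qB$.

Next take $g^\circ=W_{y^*}I(P_{\max}>1-\gamma)$. Where $g^\circ(x_i)=0$,
$$\sum_j\alpha_{ij}r_{ij}(g^\circ)\le q\gamma+\frac1{k-1}\sum_j\alpha_{ij}.$$
Since $E\min\{1-P_{\max},\gamma\}=B-H_\gamma$, inequality (A.7) becomes
$$D(\alpha)\le q(B-H_\gamma)+\frac{\|\alpha\|_1}{n(k-1)}+o_P(1). \tag{A.8}$$

*Step 3: the mass.* Suppose that $D(\alpha)\ge(1-\varepsilon)D^*$. Since $(k-1)q=k$, (A.8) gives $\|\alpha\|_1/n\ge k(H_\gamma-\varepsilon B)-o_P(1)$. Also $\|\alpha\|_1/n\ge D(\alpha)\ge(1-\varepsilon)B-o_P(1)$. This proves the lower bound.

For the upper bound, take any $\nu\in[0,1]$ with $\nu H_\gamma>H_\gamma-\varepsilon B$. By (A.6), $D(\beta)\ge(1-\varepsilon)D^*$ with probability tending to one. Hence $M_\varepsilon\le2B+k\nu H_\gamma+o_P(1)$. The infimum of $\nu H_\gamma$ over these $\nu$ is $[H_\gamma-\varepsilon B]_+$. ∎

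### Proof of Corollary 2

In case (a), Theorem 3 gives
$$M_\varepsilon\ge kH_\gamma/2-o_P(1),\qquad M_{\varepsilon/2}\le(1+1/\varepsilon)kH_\gamma+o_P(1).$$
In case (b), it gives
$$M_\varepsilon\ge(1-\varepsilon)B-o_P(1),\qquad M_{\varepsilon/2}\le2B+o_P(1).$$
Apply Theorems 1 and 2 with $\varepsilon'=\varepsilon/2$, using $D^*\to qB$ and $1<q\le2$. ∎

### Proof of Proposition 1

Fix $t\le T_0$ and write $\alpha=\alpha^t$. Let $e_j=n^{-1}\sum_{i:x_i=z}s_{ij}\alpha_{ij}$, and let $\bar e$ be the mean of the $e_j$.

We have $D(\alpha)\ge0$, and the linear term of $D$ is at most 1. Thus
$$1\ge\frac{\|g_\alpha\|^2}{2nC}\ge\frac{nC\sigma}2\Big\|\sum_je_jW_j\Big\|^2.$$
By (1) and the assumption on $\sigma$, this gives $|e_j-\bar e|\le\pi\delta/4$. By (A.3) and the choice of $T_0$, we have $|\bar e|\le\|\alpha\|_1/(nk)\le\pi\delta/4$. Hence $|e_j|\le\pi\delta/2$ for all $j$.

Let $\hat p_j$ be the relative frequency of label $j$ at $z$, and let $J_j=\{i:x_i=z,\ y_i\ne j\}$. The positive terms of $e_j$ total at most $\pi\gamma\hat p_j$. Therefore
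$$\frac1n\sum_{i\in J_j}(A_{ij}-\alpha_{ij})\ \ge\ \pi(1-\gamma)(1-\hat p_j)-\pi\gamma\hat p_j-\frac{\pi\delta}2\ \ge\ \frac{\pi\delta}2 .$$

Suppose that $\langle g_\alpha(z),W_j\rangle\ge\theta$. Then $r_{ij}\ge\theta$ for all $i\in J_j$. Put $\nu=\min\{1,\theta/(C\kappa_1)\}$. By (A.1), the update of such a variable gains at least $\theta\nu(A_{ij}-\alpha_{ij})/(2n)$.

The conditional expected gain at time $t$ is then at least $\theta\nu\pi\delta/(4nk)$. All gains are nonnegative and their sum is at most 1, so the bound follows. ∎

### Proof of Theorem 4

Use Lemma 1 with one block per observation, and with the point $\beta$ of (A.6) for $\nu=1$. Since $D(\beta)/D^*\to1$ in probability, we may take $\eta=\varepsilon-o_P(1)$. The quadratic term in the lemma is
$$\sum_I\beta_I^TQ_I\beta_I=\frac Cn\sum_iK_{ii}w_i^2\|Z_i\|^2\le C\kappa_1E\|Z_1\|^2+o_P(1).$$

Given $x_i$, the variable $s_{ij}\alpha^\circ_{ij}$ has mean $-\mu$. It takes two values at distance at most 1, with probabilities $P_j$ and $1-P_j$. Its variance is therefore at most $P_j(1-P_j)$. By (1),
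$$E(\|Z_i\|^2\mid x_i)\le q\sum_jE\{(s_{ij}\alpha^\circ_{ij}+\mu)^2\mid x_i\}\le q\Big(1-\sum_jP_j^2\Big)\le2q(1-P_{\max}).$$
Thus $E\|Z_1\|^2\le2qB$. Since $D^*\to qB$, Lemma 1 gives $ET_\varepsilon/n\le(1+C\kappa_1)/\varepsilon+o_P(1)$, where $T_\varepsilon$ now counts block updates. ∎
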